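# Tight Convergence Bounds for Private Top-$k$ Gradient Compression and Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

TopAgg, the private aggregator in the DataLens framework of Wang et al., combines top-$k$ selection, coordinate-wise clipping, stochastic quantization and Gaussian noise. Its known convergence bound loses a factor of the dimension $d$, assumes bounded gradients, and does not vanish even when all teachers agree. We prove a bound without these defects and show that it is tight up to absolute constants in every symmetric norm, whenever it is non-trivial. The matching lower bound holds in high dimension, at every clipping threshold when $k\le d/2$ and at small thresholds for all $k$.

This determines the privacy–utility tradeoff of the method. Let $\sigma$ measure teacher disagreement and $\eta$ the cost of privacy. At small thresholds, the worst-case Euclidean gradient norm is $\Theta\big((\sqrt k+\sqrt{d/k})(\sigma+\eta)\big)$. Keeping $\sqrt d$ coordinates is therefore optimal, and it beats keeping all of them by a factor $d^{1/4}$. We extend the upper bound to the implemented aggregator, including its normalization and voting threshold.

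## 1 Introduction

Differentially private (DP) training bounds each participant's contribution and then adds noise [2]. DataLens [1] does this for an ensemble of teachers. Each teacher votes on the signs of its $k$ largest gradient coordinates, and the TopAgg algorithm releases a noisy tally. A smaller $k$ needs less noise but discards more of the gradient.

Wang et al. describe this tradeoff through a convergence theorem [1, Theorem 6]. With clipping threshold $c$, it bounds the time average of
$$\frac{\min\{c,1\}}{d+2}\min\{\|\nabla f\|^2,\|\nabla f\|_1\}.\tag{1}$$
For every learning rate and training length, the bound is at least
$$\min\{\tau_kM^2,\ c(d-k)M\}+\sigma^2+\sigma M.\tag{2}$$
Here $M$ bounds the gradients, $\tau_k$ bounds the relative error of top-$k$ selection, and $\sigma^2$ bounds the variance across teachers. The resulting guarantee on $\nabla f$ diverges as $c\to0$, although DataLens is run with $c=10^{-5}$.

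Later work found the exact order of the bias of *norm* clipping [3] and gave upper bounds for other private sparsified methods [4–6]. To our knowledge, no tight analysis covers top-$k$ selection together with coordinate-wise clipping and DP noise. We therefore ask: *how accurate is TopAgg in the worst case, and which $k$ is best?*

**Technical Contributions.**

- We prove a convergence bound that needs neither $M$ nor $\tau_k$. Its left side is at least half of (1), and it replaces (2) by a term of size at most $\sigma^2/2$ (Theorem 1).
- We prove a matching lower bound for the whole guarantee, including its optimization and noise terms, in every symmetric norm (Theorem 2).
- We derive the optimal sparsity and clipping threshold for a given privacy budget (Theorem 3).
- We analyze the normalization and voting threshold of TopAgg, which the theorem in [1] omits (Theorem 4).

## 2 Preliminaries

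We write $\|\cdot\|$ for the Euclidean norm. A norm $\|\cdot\|_X$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm does not increase when coordinates are set to zero. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1 Differential Privacy

Call a mechanism *$\rho$-private* if, for every $\lambda>1$, its outputs on neighboring inputs have order-$\lambda$ Rényi divergence at most $\lambda\rho$. We use three facts from [7].

- Adding $\mathcal N(0,s^2I)$ to a function of Euclidean sensitivity $S$ is $S^2/(2s^2)$-private.
- The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
- A $\rho$-private mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

### 2.2 Gradient Compression

Let $\Phi(v)$ keep the $k$ entries of $v\in\mathbb R^d$ of largest magnitude, clip them to $[-c,c]$, and zero the rest. Ties are broken by any fixed rule. Define
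$$h(r)=\begin{cases}r^2/2,&|r|\le c,\\ c|r|-c^2/2,&|r|>c,\end{cases}\qquad H(v)=\max_{|S|=k}\sum_{i\in S}h(v_i).$$
The map $y\mapsto h(\sqrt y)$ is concave, increasing and zero at $0$. Hence $h(\|w\|)\le\sum_ih(w_i)$, and $h(\theta r)\ge\theta^2h(r)$ for $\theta\in[0,1]$. For $r,y\ge0$ we also have
$$h(r)\le r\min\{r,c\}\le2h(r),\qquad h^{-1}(y)\asymp\sqrt y+y/c.\tag{3}$$

## 3 Threat Model & Method Overview

### 3.1 Threat Model and Goal

There are $N$ teachers with differentiable losses $F_1,\dots,F_N$. Neighboring inputs differ in one teacher's loss, and the adversary sees every iterate. The goal is to make the gradient of $f=\frac1N\sum_nF_n$ small. As in the convergence analysis of [1], this abstracts away the adversarial training of the generator.

### 3.2 Method Overview

The upper bound uses the fact that $\Phi$ is a subgradient of the convex function $H$. Selection and clipping can then be handled by one inequality.

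For the lower bound, we split the coordinates into two groups. On the first, the algorithm moves uphill because of teacher disagreement or its own DP noise. On the second, it moves downhill along a large fixed gradient. The ascent offsets the descent, so the large gradient persists even though $f$ is bounded below.

## 4 Tight Analysis of TopAgg

### 4.1 Update Rule and Privacy

Starting from $x_0=0$, the update analyzed in [1] has the form
$$x_{t+1}=x_t-\gamma(q_t+z_t),\qquad q_t=\frac1N\sum_{n=1}^NQ\big(\Phi(\nabla F_n(x_t))\big),\qquad z_t\sim\mathcal N(0,s^2I_d).\tag{4}$$
The noise vectors and the calls to the quantizer $Q$ use independent randomness. On the range of $\Phi$ we assume
$$\mathbb EQ(v)=v,\qquad\mathbb E\|Q(v)-v\|^2\le\tilde\sigma^2,\qquad\mathbb E|Q(v)_i|=|v_i|.$$
The last condition says that $Q$ never flips a sign. It is used only for lower bounds. The identity and the quantizer in [1, Theorem 6] both qualify. Put $V=\tilde\sigma^2/N+ds^2$.

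For privacy we use the *ternary quantizer* $Q(v)_i=c\,\mathrm{sign}(v_i)\,\mathrm{Ber}(|v_i|/c)$, with $\tilde\sigma^2=kc^2/4$. For any fixed quantizer seeds, $q_t$ has sensitivity at most $2c\sqrt k/N$. As in [1, Theorem 3], $T$ steps are therefore $\rho$-private when
$$s^2=\frac{2kc^2T}{N^2\rho}.\tag{5}$$

### 4.2 Convergence Analysis

**Setup and Assumptions.** Fix $L,\Delta>0$ and $\sigma\ge0$. An *instance* is a family of losses such that $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and
$$\frac1N\sum_n\|\nabla F_n(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x.$$
Define
$$\mathrm{Err}_X=\sup_{\text{instances}}\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_X,\qquad R_X(y)=\max\{\|v\|_X:H(v)\le y\}.$$
The subscript $2$ denotes the Euclidean case. Our bounds are stated in terms of
$$\mathcal E=\frac{\Delta}{\gamma T}+k\,h\!\Big(\frac{\sigma}{\sqrt k}\Big)+\frac{L\gamma V}{2}.$$

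**Lemma 1.** *The function $H$ is convex, and the following hold.*

*(a) $\langle g,\Phi(g+e)\rangle\ge H(g+e)-H(e)$ for all $g,e$.*

*(b) $\max\{H(v),\|\Phi(v)\|^2\}\le\langle v,\Phi(v)\rangle\le2H(v)$ for all $v$.*

*(c) If $\frac1N\sum_n\|e_n\|^2\le\sigma^2$, then $\frac1N\sum_nH(e_n)\le kh(\sigma/\sqrt k)$.*

*Proof.* Let $K$ be the set of $k$-sparse vectors in $[-c,c]^d$. Maximizing first over the entries and then over the support gives
$$H(v)=\max_{w\in K}\big(\langle w,v\rangle-\|w\|^2/2\big),$$
with the maximum attained at $w=\Phi(v)$. So $H$ is convex. For $w=\Phi(g+e)$,
$$H(g+e)=\langle w,g\rangle+\langle w,e\rangle-\|w\|^2/2\le\langle w,g\rangle+H(e),$$
which is (a). Part (b) follows coordinate by coordinate from (3). For (c), apply Jensen's inequality to $h(\sqrt{\cdot})$ over the $Nk$ selected entries. ∎

**Lemma 2.** *For $y>0$ and every $v$, we have $\|v\|_X\le R_X(y)(1+H(v)/y)$. Moreover,*
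$$R_2(y)\asymp y/c+\sqrt d\,h^{-1}(y/k).$$

*Proof.* If $H(v)>y$, convexity gives $H(yv/H(v))\le y$. This proves the first claim.

If $H(v)\le y$, the $k$ largest entries of $v$ have Euclidean norm at most $h^{-1}(y)$. Every other entry has magnitude at most $h^{-1}(y/k)$. With (3), this gives the upper bound on $R_2$. The vectors $(y/c,0,\dots,0)$ and $h^{-1}(y/k)\mathbf 1$ give the lower bound. ∎

**Theorem 1** (Convergence of TopAgg). *For every instance, all $k$ and $c$, and $\gamma<1/L$,*
$$\frac{1-L\gamma}{T}\sum_{t<T}\mathbb EH(\nabla f(x_t))\le\mathcal E.$$
*For arbitrary $\gamma>0$, the average $\frac1T\sum_{t<T}\mathbb EH(\nabla f(x_t))$ is at most $\mathcal E+L\gamma kc^2/2$. If $\gamma\le1/(2L)$, then $\mathrm{Err}_X\le3R_X(\mathcal E)$ for every norm.*

*Proof.* Condition on $x_t$. Write $g=\nabla f(x_t)$, $G_n=\nabla F_n(x_t)$, and
$$\bar q=\frac1N\sum_n\Phi(G_n),\qquad\bar H=\frac1N\sum_nH(G_n).$$
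Smoothness gives
$$\mathbb Ef(x_{t+1})\le f(x_t)-\gamma\langle g,\bar q\rangle+\frac{L\gamma^2}{2}(\|\bar q\|^2+V).$$
By Lemma 1, $\langle g,\bar q\rangle\ge\bar H-kh(\sigma/\sqrt k)$ and $\|\bar q\|^2\le\min\{2\bar H,kc^2\}$. Sum over $t$ and use $H(g)\le\bar H$ to obtain the first two claims. Lemma 2 gives the third. ∎

**Comparison with [1].** For $g=\nabla f$, the quantity (1) is at most $\min\{\|g\|_\infty^2,c\|g\|_\infty\}\le2H(g)$. So the largest of the $k$ summands of $H$ already controls it. (The statement in [1] puts the expectations inside the minimum. We compare with the expected minimum, which is what its proof bounds.) The persistent error (2) becomes $kh(\sigma/\sqrt k)\le\sigma^2/2$. In particular, top-$k$ selection creates no error floor when the teachers agree.

The assumption $\|G_n-\text{top-}k(G_n)\|\le\tau_k\|G_n\|$ of [1] can still be used when it holds with $\tau_k<1$. It gives $\|G_n\|\le h^{-1}(H(G_n))/\sqrt{1-\tau_k^2}$. Our proof bounds $\bar H$, so for $\gamma\le1/(2L)$ the average gradient norm is then at most $h^{-1}(2\mathcal E)/\sqrt{1-\tau_k^2}$.

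### 4.3 A Matching Lower Bound

**Theorem 2** (Tightness). *There are absolute constants $a\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$, $N\ge25$, $\gamma\le1/(2L)$ and $\tilde\sigma^2/N\le ds^2$. Suppose that*
$$k\le d/2\qquad\text{or}\qquad kc^2\le a\min\{\mathcal E,L\Delta\}.$$

*(i) If $R_2(\mathcal E)^2\le aL\Delta$, then for every symmetric norm there is an instance with*
$$\Pr\Big[\min_{t<T}\|\nabla f(x_t)\|_X\ge aR_X(\mathcal E)\Big]\ge\frac12.$$
*Hence $\mathrm{Err}_X\asymp R_X(\mathcal E)$.*

*(ii) With no condition on $R_2(\mathcal E)$, we have $\mathrm{Err}_2\gtrsim\min\{R_2(\mathcal E),\sqrt{L\Delta}\}$.*

Every instance has $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$. The condition in (i) thus asks that the guarantee beat the trivial one by a constant factor. The condition on $\tilde\sigma$ says that DP noise dominates quantization noise. For the ternary quantizer under (5), it holds once $T\ge N\rho/(8d)$. The hard instances also meet the assumptions of [1], with $M^2=L\Delta+\sigma^2$ and $\tau_k=\sqrt{1-k/d}$. We have not optimized the constants.

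**Proof Sketch.** The full proof is in Appendices A.1–A.3. Fix a vector $v$ for which $H(v)$ is a small multiple of $\mathcal E$. We keep $v$ in the gradient throughout the run, using the largest term of $\mathcal E$.

If the first term is largest, the run is too short to finish descending along $v$. Otherwise, we give other coordinates a pattern of slopes whose mean is positive but whose compressed mean is negative. The algorithm climbs along these coordinates.

For the second term, the pattern is spread across teachers. For the third, it is laid out periodically in space. The DP noise then spreads the coordinates across the period, so the algorithm climbs even though all teachers are identical.

### 4.4 Discussion: When Does Top-$k$ Help?

Use the ternary quantizer and the noise level (5). Let $\mathrm{Err}^*(k,c)$ be the infimum of $\mathrm{Err}_2$ over $\gamma\le1/(2L)$ and $T\ge N\rho/(8d)$. Put
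$$\eta=\frac1N\sqrt{\frac{L\Delta d}{\rho}},\qquad u=c\sqrt k,$$
$$\Psi(k,c)=\sqrt{\frac dk}\,\big(\sigma+\eta+\sqrt{u\eta}\big)+\sqrt k\,\Big(\eta+\min\Big\{\sigma,\frac{\sigma^2}{u}\Big\}\Big).$$

**Theorem 3** (Privacy–utility tradeoff). *For all parameters, $\mathrm{Err}^*(k,c)\lesssim\Psi(k,c)$. Suppose that $d\ge d_0$, $N\ge25$, and either $k\le d/2$ or $u\le\frac a2\min\{\sigma+\eta,\sqrt{L\Delta}\}$. Then*
$$\mathrm{Err}^*(k,c)\gtrsim\min\{\Psi(k,c),\sqrt{L\Delta}\}.$$

The proof is in Appendix A.4. It yields the following orders, each tight whenever it is below $\sqrt{L\Delta}$. "Small" refers to the condition on $u$ in the theorem.

| Threshold | Sparsity | Worst-case error |
|---|---|---|
| small | any $k$ | $(\sqrt k+\sqrt{d/k})(\sigma+\eta)$ |
| small | $k=d$ | $\sqrt d\,(\sigma+\eta)$ |
| small | best: $k\asymp\sqrt d$ | $d^{1/4}(\sigma+\eta)$ |
| best | any $k\le d/2$ | $\sqrt{d/k}\,(\sigma+\eta)+\sqrt k\,\eta$ |
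| best | best $k\le d/2$: $k\asymp\min\{d,\sqrt d(1+\sigma/\eta)\}$ | $\sigma+d^{1/4}\sqrt{\eta(\sigma+\eta)}$ |

The last row confirms the tradeoff anticipated in [1]: stronger privacy calls for a smaller $k$. It also shows that $k$ should not go below order $\sqrt d$.

The first row shows a second effect. At small thresholds, reducing $k$ from $d$ to $\sqrt d$ lowers the worst-case *bias* as well as the noise.

There is also a limit to the benefit. Repeating the proof of Theorem 1 with $K$ a Euclidean ball gives error $O(\sigma+\eta)$ for dense messages with norm clipping (compare [3]). For $\sigma\le\eta$, the best TopAgg configuration with $k\le d/2$ has worst-case error larger than this by a factor of order $d^{1/4}$.

### 4.5 Discussion: Normalization and Thresholded Voting

The implemented aggregator [1, Algorithms 2 and 3] differs from (4). A teacher with gradient $G$ forms $p=\Phi(G)/\min\{c,\|G\|_\infty\}$, with $p=0$ if $G=0$. On each selected coordinate $j$, it casts an independent $\pm1$ vote with mean $p_j$.

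The server adds $\mathcal N(0,\varsigma^2I)$ to the sum of the votes. In each coordinate it outputs $1$ if the result is at least $\beta N$, $-1$ if it is at most $-\beta N$, and $0$ otherwise. Call the output $o_t$ and set $x_{t+1}=x_t-\gamma o_t$.

**Theorem 4** (Convergence with thresholding). *If $\beta\in[0,1]$ and $\varsigma\ge N$, then for every instance and $\gamma>0$,*
$$\frac1{cT}\sum_{t<T}\mathbb EH(\nabla f(x_t))\le8\sqrt k\,\sigma+\frac{10\varsigma}{N}\Big(\frac{\Delta}{\gamma T}+\frac{L\gamma d}{2}\Big).$$
*Take $T\ge N^2\rho/(2k)$, $\varsigma^2=2kT/\rho$, $\gamma=\sqrt{2\Delta/(LdT)}$ and $c\sqrt k\le\sigma+\eta$. Then the run is $\rho$-private, and*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\lesssim\big(\sqrt k+\sqrt{d/k}\big)(\sigma+\eta).$$

The proof is in Appendix A.5. The condition $\varsigma\ge N$ holds in the MNIST, Fashion-MNIST and CelebA experiments of [1] at $\varepsilon=1$.

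## 5 Related Work

*Clipping and DP-SGD.* Chen et al. [8] studied the bias of norm clipping. Koloskova et al. [3] showed that its error floor has order $\min\{\sigma,\sigma^2/c\}$, and theirs is the closest tight result. For TopAgg with $k\le d/2$, the floor given by our bounds is $\sigma\sqrt{d/k}+\min\{\sigma\sqrt k,\sigma^2/c\}$. Theorem 2 also matches the terms that depend on the horizon and the DP noise.

*Gradient Compression.* Alistarh et al. [9] analyzed top-$k$ selection with error accumulation, and Beznosikov et al. [10] showed that it can diverge without it. In the absence of clipping, an upper bound of order $\sigma\sqrt{d/k}$ on the floor follows from the contraction property of top-$k$. We do not claim that special case.

Upper bounds for other private sparsified methods appear in [4–6]. The analysis in [5] assumes bounded compression error. The one in [6] uses a support fixed before each step and leaves the clipping bias as a residual term. Park and Lee [11] study top-$k$ sign voting without privacy.

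*Techniques.* Viewing a nonlinear gradient map as a subgradient of a convex function is an established idea [12–14], including for Huber functions and sorted norms. Lemma 1 applies it to selection and clipping jointly. Karimireddy et al. [15] gave examples in which sign updates move uphill or make no progress. Our periodic construction is inspired by Brownian ratchets [16].

## 6 Conclusion

We determined the worst-case convergence of the TopAgg update up to constants and derived its optimal sparsity and threshold. The lower bounds concern update (4), not all private algorithms. Two cases remain open: tight bounds for $k>d/2$ at large thresholds, and a lower bound for the thresholded rule of Section 4.5.

## References

[1] B. Wang, F. Wu, Y. Long, L. Rimanic, C. Zhang, B. Li. DataLens: Scalable privacy preserving training via gradient compression and aggregation. CCS 2021. arXiv:2103.11109.

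[2] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[3] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML 2023.

[4] R. Hu, Y. Gong, Y. Guo. Federated learning with sparsified model perturbation: Improving accuracy under client-level differential privacy. arXiv:2202.07178.

[5] Harnessing sparsification in federated learning: A secure, efficient, and differentially private realization. arXiv:2511.07123.

[6] H. Zhang, F. Xie. When do fewer coordinates suffice in DP-SGD? arXiv:2606.04375.

[7] I. Mironov. Rényi differential privacy. CSF 2017.

[8] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS 2020.

[9] D. Alistarh et al. The convergence of sparsified gradient methods. NeurIPS 2018.

[10] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410.

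[11] C. Park, N. Lee. Sparse-SignSGD with majority vote for communication-efficient distributed learning. arXiv:2302.07475.

[12] C. J. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. SIAM J. Optim., 2021.

[13] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR 2024.

[14] N. Xiao, X. Hu, K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053.

[15] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML 2019.

[16] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

## A Proofs

Set $\alpha=10^{-12}$, $a=\alpha^2/4$ and $d_0=10^5$. In A.1–A.3 we assume $d\ge d_0$, $N\ge25$, $\gamma\le1/(2L)$ and $V\le2ds^2$.

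Given a level $y>0$, define $b>0$ by $kh(b)=\alpha y$. Put $\hat b=\min\{b,c\}$ and $W=kb\hat b$. By (3),
$$\alpha y\le W\le2\alpha y.$$
Let $J$ be the set of the last $\lfloor d/10\rfloor$ coordinates.

**Proposition 1.** *Suppose that $L\gamma V/2\le y\le\mathcal E$, and that $k\le d/2$ or $b\ge c$. Let $v$ be supported on $J$, with*
$$H(v)\le\alpha y/1000,\qquad db^2+\|v\|^2\le\alpha^2L\Delta.$$
*Then there is an instance for which, with probability at least $1/2$, $\nabla f(x_t)$ agrees with $v$ on $J$ for all $t<T$.*

We prove this in A.1 and A.2.

### A.1 A Pattern That Reverses the Update

Choose parameters as follows.

- If $k\le d/2$, let $(A,\kappa)=(0.4,0.9)$, and let $m$ be an integer with $9k/5\le m\le\lceil0.9d\rceil$.
- If $k>d/2$, let $(A,\kappa)=(0.7,3)$ and $m=\lfloor d/4\rfloor$.

In both cases $[m]$ is disjoint from $J$.

Let $\psi$ be the even $1$-periodic function that equals $-1$ on $[0,A/2]$, equals $\kappa$ on $[A/2+0.01,1/2]$, and is linear in between. It is $400$-Lipschitz and satisfies $|\psi|\le3$. Its mean $\mu$ is $0.121$ in the first case and $0.16$ in the second.

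Put $\bar g=v+\mu b\mathbf 1_{[m]}$. Let $\mathcal G$ consist of the vectors $v+w$, where $w$ is supported on $[m]$ and has entries in $[-b,\kappa b]$. Call $G\in\mathcal G$ *good* if at least $(A-0.05)m$ of its first $m$ entries equal $-b$.

**Lemma 3.** *Every $G\in\mathcal G$ satisfies $\langle\bar g,\Phi(G)\rangle\le W/5$. If $G$ is good, then $\langle\bar g,\Phi(G)\rangle\le-W/200$.*

*Proof.* By (3), $\langle v,\Phi(G)\rangle\le2H(v)\le W/500$. Writing $\Sigma=\sum_{i\le m}\Phi(G)_i$, we obtain
$$\langle\bar g,\Phi(G)\rangle\le\mu b\Sigma+W/500.$$
For $i\le m$ we have $|\Phi(G)_i|\le\hat b$, because either $\kappa<1$ or $b\ge c$. So $\Sigma\le k\hat b$, which proves the first claim.

Now let $G$ be good. Since $H(v)\le kh(b)/1000$, at most $k/1000$ entries of $v$ have magnitude at least $b$.

Suppose $k\le d/2$. At least $0.35m\ge0.63k$ entries in $[m]$ equal $-b$, and all other entries in $[m]$ have smaller magnitude. So either all these entries are selected, or at least $0.999k$ of them are. Thus $\Sigma\le(-0.63+0.37)k\hat b$.

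Suppose $k>d/2$. At most $m+k/1000<k$ entries of $G$ have magnitude at least $b$, so all of them are selected. Thus $\Sigma\le(-0.65+0.35)m\hat b$, and $m\ge k/5$.

In both cases $\Sigma\le-0.06k\hat b$. Since $0.12\cdot0.06-0.002>1/200$, the second claim follows. ∎

### A.2 Proof of Proposition 1

**Step 1: The construction.** At least one term of $\mathcal E$ is at least $y/3$. In each case we define a function $U$ and vectors $e_1,\dots,e_N$ that sum to zero.

*Case 1: $\Delta/(\gamma T)\ge y/3$.* The pattern is not used. Set $\bar g=v$, $U(x)=\langle v,x\rangle$ and $e_n=0$.

*Case 2: $kh(\sigma/\sqrt k)\ge y/3$.* If $k\le d/2$, choose $m=\min\{100k,\lceil0.9d\rceil\}$. For either range of $k$ we then have $100\le m\le100k$. Set $U(x)=\langle\bar g,x\rangle$ and $e_n=v+w_n-\bar g$, where $w_n$ is supported on $[m]$ and
$$(w_n)_i=bN\int_{(n-1)/N}^{n/N}\psi(r+i/m)\,dr.$$
The $w_n$ average to $\mu b\mathbf 1_{[m]}$, so $\sum_ne_n=0$.

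For each $n$, the integrand is identically $-1$ for at least $(A-1/N)m-1\ge(A-0.05)m$ indices $i$. Hence each $\nabla U+e_n=v+w_n$ is good.

Also $h(b)\le3\alpha h(\sigma/\sqrt k)\le h(\sqrt{3\alpha}\,\sigma/\sqrt k)$, so $kb^2\le3\alpha\sigma^2$. Therefore
$$\frac1N\sum_n\|e_n\|^2\le\frac1N\sum_n\|w_n\|^2\le900kb^2\le\sigma^2.$$

*Case 3: $L\gamma V/2\ge y/3$.* Then $s>0$ and
$$W\le6\alpha L\gamma ds^2.\tag{6}$$
If $k\le d/2$, choose $m=\lceil0.9d\rceil$. For either range of $k$ we have $m\ge d/5$. Set $e_n=0$, $P=800b/L$, and
$$U(x)=\langle v,x\rangle+b\sum_{i\le m}\int_0^{x_i}\psi(r/P)\,dr.$$
Then $\nabla U(x)\in\mathcal G$ for every $x$.

In all three cases $U(0)=0$, $\nabla U$ is $L/2$-Lipschitz, and
$$\|\nabla U\|^2\le9\alpha^2L\Delta,\qquad\|\bar g\|^2\le\alpha^2L\Delta,\qquad|U(x)-\langle\bar g,x\rangle|\le\Delta/8.$$
The last difference is zero in Cases 1 and 2. In Case 3, periodicity bounds it by $4mbP\le3200\alpha^2\Delta$.

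Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{1,\max\{0,r/\Delta+3/2\}\}$. Set
$$f=\chi\circ U,\qquad F_n(x)=f(x)+\langle e_n,x\rangle.$$
Then $f(0)=0$ and $f\ge-\Delta$. The gradient $\nabla f$ has Lipschitz constant at most $L/2+\sup\|\nabla U\|^2/\Delta\le L$. So this is an instance, and $\nabla f=\nabla U$ wherever $U\ge-\Delta/2$.

**Step 2: Reduction to two estimates.** From now on, let $x_t$ be the run of (4) on the losses $U+\langle e_n,\cdot\rangle$. With shared randomness, it coincides with the true run until $U$ first drops below $-\Delta/2$. Since $\nabla U$ agrees with $v$ on $J$, it suffices to show that this drop occurs by time $T$ with probability at most $1/2$.

Let $\mathcal F_t$ be generated by the randomness of the steps before $t$. Put $\bar q_t=\mathbb E[q_t\mid\mathcal F_t]$ and $\zeta=\gamma W/400$, and define
$$Z_t=\gamma\sum_{j<t}\langle\bar g,q_j-\bar q_j+z_j\rangle,\qquad D=\max_{0\le t\le T}\sum_{j<t}\big(\zeta+\gamma\langle\bar g,\bar q_j\rangle\big).$$
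For $t\le T$,
$$U(x_t)\ge\langle\bar g,x_t\rangle-\Delta/8\ge-D-(Z_t-\zeta t)-\Delta/8.$$
It is therefore enough to prove
$$\Pr[\exists t:Z_t\ge\Delta/8+\zeta t]\le\tfrac14,\qquad\Pr[D>\Delta/8]\le\tfrac14.\tag{7}$$

**Step 3: The martingale.** The increments of the martingale $Z_t$ have variance at most $\gamma^2\|\bar g\|^2V\le\nu:=2\gamma\alpha^2\Delta y$. Put $r=\Delta/8$, and group the times $t$ according to $r+\zeta t\in[2^jr,2^{j+1}r)$. Kolmogorov's maximal inequality bounds the first probability in (7) by
$$\sum_{j\ge0}\frac{\nu\,2^{j+1}r/\zeta}{4^jr^2}=\frac{4\nu}{\zeta r}\le25600\,\alpha<\frac14.$$

**Step 4: The drift.** In Case 1, $\langle\bar g,\bar q_j\rangle\le2H(v)\le W/500$, so $D\le\gamma TW\le6\alpha\Delta$. In Case 2, Lemma 3 gives $D=0$.

In Case 3, let $Y_t$ be the indicator that $\nabla U(x_t)$ is not good. Lemma 3 gives $\langle\bar g,\bar q_t\rangle\le-W/200+WY_t/4$. Hence
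$$D\le\frac{\gamma W}{4}\max_{0\le t\le T}\sum_{j<t}(Y_j-0.01).\tag{8}$$
Let $B=1+\lfloor P^2/(\gamma s)^2\rfloor$.

**Claim.** *For $t\ge B$, $\Pr[Y_t=1\mid\mathcal F_{t-B}]\le10^{-3}$.*

*Proof of the claim.* Write
$$x_t=\tilde x-\gamma\sum_{j=t-B+1}^{t-1}q_j,\qquad\tilde x=x_{t-B}-\gamma q_{t-B}-\gamma\sum_{j=t-B}^{t-1}z_j.$$
Given $\mathcal F_{t-B}$ and $q_{t-B}$, the variables $\tilde x_i/P$ are independent Gaussians of variance at least $1$. By Fourier expansion, their densities modulo $1$ are at least $1-2\sum_{l\ge1}e^{-2\pi^2l^2}>0.999$.

Call $i\le m$ *central* if $\tilde x_i/P$ lies within $A/2-0.01$ of an integer. Each index is central with probability at least $A-0.021$. By Hoeffding's inequality, at least $(A-0.04)m$ indices are central, except with probability at most $e^{-2(0.019)^2m}<5\cdot10^{-4}$.

If that many indices are central and $Y_t=1$, then at least $0.01m$ of them satisfy $|x_{t,i}-\tilde x_i|\ge0.01P$. In that event,
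$$\sum_{i\le m}|x_{t,i}-\tilde x_i|\ge10^{-4}mP.$$
Since $Q$ does not flip signs, $\mathbb E[\sum_{i\le m}|q_{j,i}|\mid\mathcal F_j]\le k\hat b$. By Markov's inequality and (6), the displayed event has conditional probability at most
$$\frac{\gamma(B-1)k\hat b}{10^{-4}mP}\le\frac{10^4Pk\hat b}{\gamma s^2m}=\frac{8\cdot10^6\,W}{L\gamma s^2m}\le2.4\cdot10^8\alpha<5\cdot10^{-4}.$$
This proves the claim.

Fix $0\le j<B$. Since $(1+(e-1)10^{-3})e^{-0.01}<1$, the claim shows that
$$\exp\Big(\sum_{i=1}^l(Y_{j+iB}-0.01)\Big),\qquad l\ge0,$$
is a supermartingale with initial value $1$. By Ville's inequality, the supremum of its exponent exceeds any $w\ge0$ with probability at most $e^{-w}$. That supremum therefore has mean at most $1$.

Sum over the $B$ residue classes and add the first $B$ indicators. The maximum in (8) then has mean at most $2B$. Using (6), $\gamma\le1/(2L)$ and $W\le db^2$, we get
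$$2\,\mathbb ED\le\gamma WB\le\gamma W+\frac{WP^2}{\gamma s^2}\le\frac{db^2}{L}\Big(\frac12+6\cdot800^2\alpha\Big)\le\alpha^2\Delta.$$
Markov's inequality gives the second estimate in (7). ∎

### A.3 Proof of Theorem 2

For any level $y$, take $w$ attaining $R_X(y)$. Split its coordinates into at most $11$ blocks of size at most $|J|$. The restriction of $w$ to some block has norm at least $R_X(y)/11$. Move that block into $J$ and multiply it by $\alpha/1000$. By convexity of $H$, the resulting vector $v$ satisfies
$$H(v)\le\alpha y/1000,\qquad\|v\|_X\ge\alpha R_X(y)/11000.\tag{9}$$
Both $\|v\|$ and $\sqrt d\,b$ are at most $R_2(y)$, because $H(v)\le y$ and $H(b\mathbf 1)\le y$.

**(i)** Take $y=\mathcal E$. If $k>d/2$, then $kh(b)=\alpha\mathcal E\ge kc^2/2$, so $b\ge c$. Also $db^2+\|v\|^2\le2aL\Delta\le\alpha^2L\Delta$. Proposition 1 applies, and on its event $\|\nabla f(x_t)\|_X\ge\|v\|_X\ge aR_X(\mathcal E)$ for all $t<T$.

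**(ii)** Let $y$ be the largest level in $(0,\mathcal E]$ with $db^2\le\alpha^2L\Delta/2$. Then $y=\mathcal E$ or $db^2=\alpha^2L\Delta/2$. In either case,
$$R_2(y)\gtrsim\min\{R_2(\mathcal E),\sqrt{L\Delta}\}.$$
If $k>d/2$, then $b\ge c$. This was shown above for $y=\mathcal E$, and otherwise $c^2\le2aL\Delta/d=b^2$.

Suppose first that $L\gamma V/2\le y$. Take $v$ from (9) for the Euclidean norm. If $\|v\|^2>\alpha^2L\Delta/2$, scale it down until equality holds. Proposition 1 gives $\mathrm{Err}_2\ge\|v\|/2$, as required.

Otherwise $y<L\gamma V/2\le\mathcal E$. Then $db^2=\alpha^2L\Delta/2$ and $W\le2\alpha L\gamma ds^2$. Give every teacher the loss
$$f(x)=\frac{b^2}{L}\sum_{i=1}^d\sin(Lx_i/b),$$
which defines an instance. Put
$$\omega=2L/b,\qquad\theta=e^{-\omega^2\gamma^2s^2/2},\qquad S_t=\mathbb E\sum_i\cos(\omega x_{t,i}).$$
Averaging over $z_t$ and using $\mathbb E\|q_t\|_1\le k\hat b$ gives $S_{t+1}\ge\theta(S_t-\omega\gamma k\hat b)$. Since $S_0=d$, induction yields
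$$S_t\ge-\frac{\theta}{1-\theta}\,\omega\gamma k\hat b\ge-\frac{2k\hat b}{\omega\gamma s^2}=-\frac{W}{L\gamma s^2}\ge-2\alpha d.$$
Thus $\mathbb E\|\nabla f(x_t)\|^2=b^2(d+S_t)/2\ge db^2/4$. As $\|\nabla f\|\le\sqrt d\,b$ everywhere, we conclude that $\mathbb E\|\nabla f(x_t)\|\ge\sqrt d\,b/4\gtrsim\sqrt{L\Delta}$. ∎

### A.4 Proof of Theorem 3

For $T\ge N\rho/(8d)$ we have $ds^2\le V\le2ds^2$. By (5), $L\gamma ds^2/2=\gamma Tu^2\eta^2/\Delta$. Hence
$$\mathcal E\ge y^*:=2u\eta+kh(\sigma/\sqrt k).$$
Choosing $\gamma T=\Delta/(u\eta)$, with $T$ large enough, gives $\mathcal E\asymp y^*$. By (3),
$$\frac{y^*}{c}\asymp\sqrt k\Big(\eta+\min\Big\{\sigma,\frac{\sigma^2}{u}\Big\}\Big),\qquad h^{-1}\Big(\frac{y^*}{k}\Big)\asymp\frac{\sigma+\eta+\sqrt{u\eta}}{\sqrt k}.$$
Lemma 2 now gives $R_2(Cy^*)\asymp\Psi(k,c)$ for every absolute constant $C>0$. Theorem 1 gives the upper bound.

The lower bound follows from Theorem 2(ii), applied to each admissible $(\gamma,T)$. To check its hypothesis when $k>d/2$, use $h(r)\ge cr-c^2/2$ to get
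$$\mathcal E\ge u(\sigma+\eta)-u^2/2\ge u(\sigma+\eta)/2.$$
The assumption on $u$ then gives $kc^2=u^2\le a\min\{\mathcal E,L\Delta\}$. ∎

For the table, note that $u\le\sigma+\eta$ implies both $\sqrt{u\eta}\le\sigma+\eta$ and $\eta+\min\{\sigma,\sigma^2/u\}\asymp\sigma+\eta$. This gives the first three rows. For every $u$ we have $\Psi\ge\sqrt{d/k}\,(\sigma+\eta)+\sqrt k\,\eta$, and this order is attained at $u=(\sigma+\eta)^2/\eta$. Minimizing over $k\le d/2$ gives the last row.

### A.5 Proof of Theorem 4

Let $\Gamma(r)$ be the expected output in a coordinate whose votes sum to $r$. The function $\Gamma$ is odd. With $\phi$ the standard normal density and $|r|\le N$,
$$\Gamma'(r)=\frac1\varsigma\Big[\phi\Big(\frac{r-\beta N}{\varsigma}\Big)+\phi\Big(\frac{r+\beta N}{\varsigma}\Big)\Big]\in I:=\Big[\frac{0.1}{\varsigma},\frac{0.8}{\varsigma}\Big],$$
because both arguments lie in $[-2,2]$.

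Condition on $x_t$. Write $g=\nabla f(x_t)$ and $G_n=\nabla F_n(x_t)=g+e_n$. Fix a coordinate $j$ and the set of teachers voting on it. Then $\mathbb Eo_{t,j}$ is a multilinear function of their vote means $p_{nj}$. By symmetry, it vanishes when all these means are zero.

Its derivative in $p_{nj}$ is $\frac12\mathbb E[\Gamma(S+1)-\Gamma(S-1)]$, where $S$ is the sum of the other votes. Since $|S|\le N-1$, this derivative lies in $I$. Integrating along the segment from the origin gives
$$\mathbb Eo_{t,j}=\sum_nw_{nj}p_{nj}\qquad\text{with }w_{nj}\in I.$$
Now $G_{nj}p_{nj}\ge0$ and $\|p_n\|\le\sqrt k$. Lemma 1(b) gives $\langle G_n,p_n\rangle\ge H(G_n)/c$. By convexity of $H$ and the Cauchy–Schwarz inequality,
$$\langle g,\mathbb Eo_t\rangle=\sum_{n,j}w_{nj}(G_{nj}-e_{nj})p_{nj}\ge\frac{N}{10\varsigma}\Big(\frac{H(g)}{c}-8\sqrt k\,\sigma\Big).$$
Apply smoothness with $\|o_t\|^2\le d$ and sum over $t$. This proves the first bound.

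The vote sum has sensitivity at most $2\sqrt k$, so the stated choice of $\varsigma$ makes the run $\rho$-private. With the stated parameters, $\varsigma\ge N$ and the right side of the first bound equals $\sqrt k(8\sigma+20\eta)$. Lemma 2 with $y=20u(\sigma+\eta)$, together with $u\le\sigma+\eta$, gives the second bound. ∎
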